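# A Tight Square-Root Law for Product Cross-sell under Linear Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Budgeted Influence Maximization with Cross-sell of Products (B-IMCP)*, introduced by Narayanam and Nanavati, base products spread by the linear threshold rule and each add-on spreads only among the owners of its base product. The revenue is not submodular. We determine how much extra budget an efficient algorithm needs to compete with the best campaign of budget $B$. Let $N$ be the cost of giving every product to everyone, and let $\lambda=N/B$. (i) For every network, all costs and benefits, and every $\alpha\ge3$, a randomized polynomial-time algorithm spends at most $\alpha B$ and earns an $\Omega(\min\{1,\alpha^2/\lambda\})$ fraction of the optimum. With budget $O_\varepsilon(\sqrt{BN})$ it earns a $1-\varepsilon$ fraction. All seeds are chosen in advance. (ii) As a function of $\lambda$, this trade-off has the best possible exponent. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for no $0<\beta<1/2$ and $\varepsilon>0$ can a polynomial-time algorithm spend $\lambda^\beta B$ and guarantee a $\lambda^{2\beta-1+\varepsilon}$ fraction. This holds already for one pair of products with unit costs on an acyclic network, when the benefit comes from the add-on.

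**Keywords** Social networks, influence maximization, cross-sell, budget augmentation, cost sharing, hardness of approximation.

## 1 Introduction

Influence maximization asks for a few initial seeds whose recommendations carry a product as far as possible through a social network [1]. Narayanam and Nanavati [2, 3] added three features of real campaigns:

- *Cross-sell:* an add-on, such as a printer, sells only to owners of a base product, such as a computer.
- *Costs and benefits:* these vary from product to product.
- *Budget:* one budget $B$ pays for all free samples.

They called the problem B-IMCP and sought seeds with a provable guarantee. For one product such guarantees follow from submodularity: the greedy algorithm with about $\ln(1/\varepsilon)$ times the budget earns a $1-\varepsilon$ fraction of the optimum. The guarantee stated in [2] also rests on submodularity. However, the spread of the add-on is submodular only while the base seeds are held fixed (Example 1). Base seeds open the routes along which the add-on travels, and a route may be worthless until all of it is open.

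If the base product carries a fair part of the benefit, one can ignore the add-on, which never outsells it. The difficult case is the familiar one in which the profit lies in the add-on. We therefore ask for guarantees that hold for all benefits. *If the best campaign of budget $B$ earns $\mathrm{OPT}$, what must an efficient algorithm spend to earn nearly as much?*

Let $N$ be the cost of giving every product to every node, and let $\lambda=N/B$. Spending $\alpha B$ on arbitrary recipients of all products secures about $(\alpha/\lambda)\mathrm{OPT}$. We show that the right answer is quadratic in $\alpha$.

**(A) Modeling Aspects.** We prove a substitute for submodularity (Lemma 3). Given any base seeds $T$, the base seeds of another campaign can be replaced by samples of both products, handed out independently at random. The price depends on how many nodes that campaign reaches ahead of $T$. Those nodes are random and correlated with the buyers that $T$ creates, yet the replacement does not need to observe them.

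**(B) Algorithmic Aspects.** For $\alpha\ge3$, our algorithm spends at most $\alpha B$ and earns $\Omega(\min\{1,\alpha^2/\lambda\})\,\mathrm{OPT}$. With budget $O\big(\sqrt{BN\varepsilon^{-1}\log(3/\varepsilon)}\big)$ it earns $(1-\varepsilon)\mathrm{OPT}$ (Theorem 1). For one pair with unit costs on $n$ nodes, $O_\varepsilon(\sqrt{nB})$ seeds thus nearly match the best $B$ seeds.

**(C) Complexity Aspects.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the ratio $\alpha^2/\lambda$ cannot be improved by a factor $\lambda^\varepsilon$ at any $\alpha=\lambda^\beta$ with $0<\beta<1/2$ (Theorem 2). The hard instances have arbitrarily large constant $\lambda$, and all benefit comes from the add-on. As in [2], both products use the same edge weights.

### 1.1 Novelty of This Paper

To our knowledge, Theorem 1 is the first guarantee close to 1 for B-IMCP that holds for all networks and benefits at a cost far below $N$. Theorem 2 shows that the square root is necessary and that the exponent of the whole trade-off is optimal. It also shows that no polynomial-time algorithm attains the ratio stated in [2], which is $B/(2B+1)$ for unit costs, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

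## 2 Relevant Work

*Single and Independent Products:* Kempe, Kleinberg and Tardos [1] proved submodularity for the linear threshold model. Mossel and Roch [4] extended it to all submodular threshold functions by a coupling of final active sets. Our Lemma 1 is a coupling in the same spirit that also tracks activation times. The cost-benefit greedy analysis goes back to Wolsey [5]. Datta *et al.* [6] treat several independent products.

*Complementary Products:* Lu, Chen and Lakshmanan [7] study a cascade model with complements. They obtain constant ratios in submodular special cases, later characterized by Chen and Zhang [8], and data-dependent ratios otherwise. Banerjee, Chen and Lakshmanan [9] obtain $1-1/e-\varepsilon$ for social welfare in a different, utility-driven model. Schoenebeck and Tao [10] prove strong hardness for single-product nonsubmodular cascades. These results do not give a trade-off between budget and cross-sell revenue.

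*Techniques:* Buying the heavily used resources first and paying separately for the rest is a known source of square-root bounds, for example for minimum label paths [11]; see [12] for related covering problems. Cross-monotone cost shares [13] were used to replace random scenarios by independent samples in boosted sampling [14] and in bounds on the correlation gap [15]. Lemma 3 follows that idea. Its new difficulty is that the function being shared is itself correlated with the scenario. We also use multiplicative weights [16], the hardness theorem of Minzer and Zheng [17], and random sparsification of constraints as in Trevisan [18].

## 3 The Model for the B-IMCP Problem

### 3.1 The LT-CP Model

We use the linear threshold model for cross-sell (LT-CP) of [2]. The network has nodes $V=\{1,\dots,n\}$, $n\ge2$, and weights $w_{uv}\ge0$ with $\sum_u w_{uv}\le1$. There are $t$ pairs, each consisting of a base product and its add-on. Pairs do not interact, so we describe one. Fix a rational $0<a<1$.

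Each node has a base threshold uniform on $[0,1]$ and an add-on threshold uniform on $[0,a]$, all independent. A node buys the base product if it is a base seed or if its incoming weight from base owners reaches its base threshold. It buys the add-on if it owns the base product and, in addition, it is an add-on seed or its incoming weight from add-on owners reaches its add-on threshold. We may run the base diffusion first.

We use the live-edge description of the base diffusion [1]. Each node $v$ independently picks at most one in-neighbor, choosing $u$ with probability $w_{uv}$. The *trail* of $v$ starts at $v$ and follows the picks until there is none or a node would repeat. Given base seeds $S$, the set of owners is distributed as the set $A(S)$ of nodes whose trail meets $S$.

For $A,X\subseteq V$, let $F(A,X)$ be the expected final number of add-on owners when the nodes of $X$ own it from the start, the nodes of $A\setminus X$ follow their thresholds, and no other node buys. Equivalently, start a threshold process from $X$ with thresholds uniform on $(0,1]$ and activation functions

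$$f_v(Z)=\min\Big\{1,\frac1a\sum_{u\in Z}w_{uv}\Big\}\ \text{ for }v\in A,\qquad f_v=0\ \text{ for }v\notin A. \tag{1}$$

The function $F$ is monotone in both arguments, and $F(A,X)=F(A\cup X,X)$. Mossel and Roch [4] proved that if all $f_v:2^V\to[0,1]$ are monotone and submodular with $f_v(\emptyset)=0$, then the expected spread is submodular in the seed set. Hence $F(A,\cdot)$ is submodular.

### 3.2 The B-IMCP Problem

For base seeds $S$ and add-on seeds $Y$, the expected numbers of owners are

$$\Gamma(S)=\mathbb E|A(S)|,\qquad \Delta(S,Y)=\mathbb E\,F\big(A(S),\,Y\cap A(S)\big).$$

Pair $i$ has costs $c_i,c_i'>0$ and benefits $b_i,b_i'\ge0$, where primes refer to the add-on. A *campaign* $(S_i,Y_i)_{i\le t}$ has cost $\sum_i(c_i|S_i|+c_i'|Y_i|)$ and revenue $\sum_i\big(b_i\Gamma(S_i)+b_i'\Delta(S_i,Y_i)\big)$. Let $\mathrm{OPT}$ be the largest revenue at cost at most $B$. Put

$$N=n\sum_i(c_i+c_i'),\qquad \lambda=N/B.$$

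### 3.3 Properties of the Model

*Example 1.* For an isolated node $v$ we have $\Delta(\{v\},\emptyset)=\Delta(\emptyset,\{v\})=0$ and $\Delta(\{v\},\{v\})=1$, so the revenue is not submodular. Seeding both products together does not repair this. Suppose that $v$ has $d$ in-neighbors of weight $1/d$ and there are no other edges. If $j\le ad$ of them receive both products, then $v$ buys the add-on with probability $j^2/(ad^2)$.

We first develop a way to divide $F(A,X)$ among the nodes of $X$. Let the $f_v:2^V\to[0,1]$ be monotone and submodular with $f_v(\emptyset)=0$, and let the $U_v$ be independent and uniform on $(0,1]$. The *clocked process from $X$* has $Z_s=\emptyset$ for $s\le0$ and

$$Z_s=\{v\in X: v\le s\}\cup\{v:U_v\le f_v(Z_{s-n})\}\qquad(s\ge1).$$

Seed $u$ starts at time $u$, and influence takes $n$ time steps to cross an edge. Any other node activated at time $s$ is preceded by a node activated at time $s-n$. So every activation time is at most $n^2$ and is congruent modulo $n$ to exactly one seed. The final set is that of the ordinary threshold process. The process does not depend on $f_v$ for $v\in X$, since all seeds start before any influence arrives.

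**Lemma 1.** *For any $X,X'\subseteq V$, the clocked processes $(Z_s)$ from $X$ and $(Z'_s)$ from $X'$ can be coupled so that $(Z_s\cup Z_s')$ is distributed as the clocked process from $X\cup X'$.*

*Proof.* Let $\mathcal I=\{1,\dots,n^2,\infty\}$. Any two vectors of activation times $\tau,\tau'\in\mathcal I^V$ define sets $Z_s=\{v:\tau_v\le s\}$ and $Z_r'=\{v:\tau'_v\le r\}$. For $0\le s,r\le n^2$ put

$$G_v(s,r)=\big(1-f_v(Z_{s-n}\cup Z'_{r-n})\big)\,\mathbf 1[v\notin X\text{ or }v>s]\,\mathbf 1[v\notin X'\text{ or }v>r].$$

There is a probability measure $\mu_v$ on $\mathcal I^2$ with $\mu_v\big((s,\infty]\times(r,\infty]\big)=G_v(s,r)$. Indeed, the first factor is nonnegative, nonincreasing, and equal to 1 at $(0,0)$. Its mixed second differences are nonnegative because $f_v$ is monotone and submodular. So it is a joint survival function. Each nontrivial indicator replaces one coordinate by its minimum with $v$.

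An *$(s,r)$-history* specifies $Z_1,\dots,Z_s$ and $Z_1',\dots,Z_r'$. It confines $(\tau_v,\tau_v')$ to a cell $C_v$. The first side of this cell is a point or $(s,\infty]$, and the second is a point or $(r,\infty]$. The number $\mu_v(C_v)$ is computed from values $G_v(s',r')$ with $s'\le s$ and $r'\le r$. These values involve $Z$ only before time $s$ and $Z'$ only before time $r$. We can therefore give the history the weight $P_{s,r}=\prod_v\mu_v(C_v)$.

Sum $P_{s,r}$ over all extensions of a fixed $(s-1,r)$-history. The relevant values of every $G_v$ are constant in this sum, and the cells are refined separately. So the sum factorizes and equals $P_{s-1,r}$. The same holds in the second coordinate. As $P_{0,0}=1$, the weights $P_{n^2,n^2}$ form a probability distribution whose marginals are the $P_{s,r}$. This is our coupling.

By the product form, given the $(s-1,s-1)$-history, the nodes refine their cells to the $(s,s)$-history independently. A node outside $Z_{s-1}\cup Z'_{s-1}$ stays outside with probability $G_v(s,s)/G_v(s-1,s-1)$. This depends only on the past of the union. It is exactly the transition rule of the clocked process from $X\cup X'$, in which the thresholds of inactive nodes are, given the past, independent and uniform above the last level tested. The same argument along the histories $(s,0)$ and $(0,r)$ identifies the two marginal processes. ∎

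For $u\in X$, define the *share* $\phi_u(A,X)$ as the expected number of nodes whose activation time is congruent to $u$ modulo $n$, in the clocked process from $X$ with the functions (1).

**Lemma 2.** *(i) $\sum_{u\in X}\phi_u(A,X)=F(A,X)$. (ii) If $u\in X\subseteq X'$ and $A\setminus X'=A'\setminus X'$, then $\phi_u(A',X')\le\phi_u(A,X)$.*

*Proof.* Part (i) holds because each active node is credited to exactly one seed. For (ii), the functions of seeds are irrelevant, so $\phi_u(A',X')=\phi_u(A,X')$. Apply Lemma 1 to $X$ and $X'\setminus X$. Each activation time in the union is the minimum of the two separate times. The second of these is never congruent to $u$. So a node credited to $u$ in the union is credited to $u$ in the process from $X$. ∎

Thus a new seed cannot raise the share of $u$, whether or not that seed previously owned the base product. Both cases are needed in the next lemma.

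**Lemma 3 (Replacement).** *Fix $S,Y,T\subseteq V$ and $K>0$. Let $Q$ be the set of nodes whose trail reaches $S\setminus T$ without first visiting $T$, and let $q_u=\Pr[u\in Q]$. Let $X$ contain each $u$ with probability $Kq_u/(1+Kq_u)$, independently of everything else. Then*

$$\mathbb E\,F\big(A(T),\,(Y\cap A(T))\cup X\big)\ \ge\ \frac K{K+1}\,\Delta(S,Y).$$

*Proof.* Put $A=A(T)\setminus Q$, $X_0=(Y\cap A)\cup X$ and $X_1=X_0\cup Q$. Since $A(S)\subseteq A\cup Q$, monotonicity gives $\Delta(S,Y)\le\mathbb E F(A,X_1)$. By Lemma 2,

$$F(A,X_1)\le F(A,X_0)+\sum_{u\in Q\setminus X}\phi_u(A,X_1). \tag{2}$$

Fix $u$ and a value of $X$. Consider the sequences $P=(u_0,\dots,u_l)$ of distinct nodes with $u_0=u$, $u_l\in S\setminus T$ and no other node in $S\cup T$. The event $u\in Q$ is the disjoint union, over such $P$, of the events that the trail of $u$ begins with $P$.

Draw unconditioned picks $\omega$. Obtain $\omega'$ by making $u_j$ pick $u_{j+1}$ for each $j<l$. Then $\omega'$ has the law of the picks conditioned on the event for $P$. We mark sets computed from $\omega'$ with a prime.

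Stop every trail at its first node in $S\cup T$. If the stopped trail of $v$ under $\omega$ avoids $P$, it is unchanged under $\omega'$. Otherwise it is unchanged up to its first node on $P$ and then follows $P$ to $u_l$, so $v\in Q'$. Hence

$$Q'\supseteq Q\cup\{u\},\qquad A'=A\setminus Q'.$$

It follows that $X_1'\supseteq X_0\cup\{u\}$ and $A'\setminus X_1'=A\setminus X_1'$. Lemma 2(ii) now gives $\phi_u(A',X_1')\le\phi_u(A,X_0\cup\{u\})$. The right side does not depend on $P$. Averaging over $\omega$, $P$ and $X$, we get

$$\mathbb E\big[\mathbf 1_{u\in Q\setminus X}\,\phi_u(A,X_1)\big]\le q_u\,\mathbb E\big[\mathbf 1_{u\notin X}\,\phi_u(A,X_0\cup\{u\})\big]=\frac1K\,\mathbb E\big[\mathbf 1_{u\in X}\,\phi_u(A,X_0)\big].$$

The equality holds because $(A,X_0\cup\{u\})$ is independent of the event $u\in X$, and $q_u\Pr[u\notin X]=\Pr[u\in X]/K$.

Sum over $u$ and use (2) and Lemma 2(i). This yields $\Delta(S,Y)\le(1+1/K)\,\mathbb EF(A,X_0)$. The lemma follows since $A\subseteq A(T)$. ∎

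## 4 Approximation Algorithm for the B-IMCP Problem

We first discard products that cannot be sold within budget $B$. If $c_i>B$, we drop pair $i$. If $c_i\le B<c_i+c_i'$, we drop its add-on and treat $c_i'$ and $b_i'$ as 0. This preserves $\mathrm{OPT}$ and can only lower $\lambda$. If now $\lambda\le1$, we seed everything. So we may assume that $1\le\lambda\le nt$ and that every benefit is at most $\mathrm{OPT}$.

The algorithm first buys base seeds that leave no node with much reach of its own. It uses the following procedure.

**Sample($m$).** If $m\ge n$, return $V$. Otherwise, for given picks, let $g(T,u)$ be the number of nodes whose trail reaches $u$ without visiting $T$; it is 0 if $u\in T$. Give every node weight 1 and run $J=\lceil2(m+1)\log_2n\rceil$ rounds. In round $j$, form $T^j$ from $m$ independent draws proportional to the weights. Then draw fresh picks and multiply the weight of each $u$ by $1+g(T^j,u)/n$. Return $T^j$ for a uniformly random $j$.

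Given such a set $T_i$ for each pair, the algorithm then buys *items*. For each node and pair $i$ there is a base item of cost $c_i$. Unless the add-on was dropped, there is also an add-on item of cost $c_i'$ and a bundle item of cost $c_i+c_i'$. Every item costs at most $B$. For a set $I$ of items, let $S_i,Y_i,X_i$ be the nodes with items of these three kinds, and put

$$\Psi(I)=\sum_i\Big(b_i\Gamma(S_i)+b_i'\,\mathbb E\,F\big(A(T_i),\,(Y_i\cap A(T_i))\cup X_i\big)\Big).$$

For fixed $T_1,\dots,T_t$, this function is monotone and submodular, because $\Gamma$ and every $F(A,\cdot)$ are. Let $\hat\Psi$ be its average over a fixed collection of independent simulations. It is monotone too.

---

**Algorithm 1** Seed Selection with Budget $\alpha B$

1. For each pair $i$, set $m_i=\big\lfloor\alpha n(c_i+c_i')/(3\lambda c_i)\big\rfloor$ and $T_i=\mathrm{Sample}(m_i)$.
2. Set $I=\emptyset$.
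3. While $I$ costs less than $\alpha B/3$ and some item remains, add the item $e$ that maximizes $\big(\hat\Psi(I\cup\{e\})-\hat\Psi(I)\big)/\mathrm{cost}(e)$.
4. Return the base seeds $T_i\cup S_i\cup X_i$ and the add-on seeds $Y_i\cup X_i$.

---

**Running Time of Algorithm 1.** Given $0<\varepsilon<1$, put $\delta=\varepsilon/(10^5n^2t^2)$. There are at most $2^{3nt}$ item sets, and one simulation has value at most $2nt\,\mathrm{OPT}$. By Hoeffding's inequality, $\mathrm{poly}(n,t,1/\varepsilon)$ simulations ensure, with probability at least $11/12$, that

$$|\hat\Psi(I)-\Psi(I)|\le\delta\,\mathrm{OPT}\quad\text{for all }I. \tag{3}$$

So the algorithm runs in time polynomial in the input size and $1/\varepsilon$.

### 4.1 Analysis of Algorithm 1

**Lemma 4.** *The set $T=\mathrm{Sample}(m)$ has at most $m$ nodes. With independent picks, $\mathbb E\,g(T,u)\le2n/(m+1)$ for every node $u$.*

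*Proof.* Assume $m<n$. Among $m+1$ independent draws from one distribution, at most one lies on a given trail strictly before all the others. By symmetry, the last draw does so with probability at most $1/(m+1)$. Hence, given the earlier rounds, the weighted average of $g(T^j,u)/n$ has expectation at most $1/(m+1)$. The expected final total weight is therefore at most $ne^{J/(m+1)}$.

Since $x\le\log_2(1+x)$ on $[0,1]$, the sum $\sum_jg(T^j,u)/n$ is at most the binary logarithm of the final total weight. By Jensen's inequality,

$$\sum_{j\le J}\frac{\mathbb E\,g(T^j,u)}n\le\log_2n+\frac{J\log_2e}{m+1}\le\frac{2J}{m+1}.\qquad∎$$

**Theorem 1.** *For every B-IMCP instance and every $\alpha\ge3$, Algorithm 1 returns a campaign of cost at most $\alpha B$. With probability at least $2/3$, its revenue is*

*(a) at least $\frac1{200}\min\{1,\alpha^2/\lambda\}\,\mathrm{OPT}$, and*

*(b) at least $(1-\varepsilon)\mathrm{OPT}$ if $\alpha\ge21\sqrt{\lambda\varepsilon^{-1}\ln(3/\varepsilon)}$.*

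*Proof.* The sets $T_i$ cost at most $\alpha N/(3\lambda)=\alpha B/3$. The items cost at most $\alpha B/3+B$. So the total is at most $\alpha B$. By monotonicity, the revenue is at least $\Psi(I)$.

Let $(S_i^*,Y_i^*)$ be an optimal campaign. Define $q_{i,u}$ as in Lemma 3, using $S_i^*$ and $T_i$. Then $\sum_uq_{i,u}\le\sum_{u\in S_i^*}\mathbb E[g(T_i,u)\mid T_i]$. By Lemma 4,

$$\mathbb E\sum_i(c_i+c_i')\sum_uq_{i,u}\le\sum_i(c_i+c_i')\,|S_i^*|\,\frac{2n}{m_i+1}\le\frac{6\lambda B}\alpha.$$

With probability at least $3/4$, the sum on the left is at most $24\lambda B/\alpha$. Assume this and (3). Both hold with probability at least $2/3$.

Fix $K>0$. Let $I^*$ consist of the base items $S_i^*$, the add-on items $Y_i^*$, and the random bundle items $X_i$ of Lemma 3, omitting dropped add-ons. Then

$$\mathbb E\,\Psi(I^*)\ge\frac K{K+1}\mathrm{OPT},\qquad \mathbb E\,\mathrm{cost}(I^*)\le C:=B+\frac{24K\lambda B}\alpha.$$

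For every $I$, monotonicity and submodularity give

$$\mathbb E\,\Psi(I^*)-\Psi(I)\le\sum_e\Pr[e\in I^*]\,\big(\Psi(I\cup\{e\})-\Psi(I)\big).$$

Put $\Psi_0=\big(\frac K{K+1}-(6nt+1)\delta\big)\mathrm{OPT}$. By (3), the ratio attained in line 3 is at least $(\Psi_0-\hat\Psi(I))/C$. So an item of cost $c$ multiplies the positive part of $\Psi_0-\hat\Psi(I)$ by at most $e^{-c/C}$. Write $x=\alpha^2/\lambda$. Once $\alpha B/3$ has been spent,

$$\frac{\Psi(I)}{\mathrm{OPT}}\ge\frac K{K+1}\left(1-\exp\Big(-\frac1{3/\alpha+72K/x}\Big)\right)-\frac{\varepsilon}{3000\,nt}. \tag{4}$$

If the items run out first, (4) follows from monotonicity.

For (a), take $K=x/72$. The first term of (4) is at least $\frac x{x+72}(1-e^{-1/2})\ge\min\{1,x\}/186$. Since $\min\{1,x\}\ge1/(nt)$, part (a) follows.

For (b), take $K=3/\varepsilon$. Both $3/\alpha$ and $72K/x$ are at most $1/(2\ln(3/\varepsilon))$. So (4) is at least $(1-\varepsilon/3)^2-\varepsilon/3\ge1-\varepsilon$. ∎

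*Note:* The proof uses only that the functions (1) are monotone, submodular, zero on the empty set and easy to evaluate. Theorem 1 therefore remains true if each add-on follows its own threshold model with these properties.

## 5 Hardness of the B-IMCP Problem

A $d$-CSP consists of variables over an alphabet of size $R$ and constraints, each on $d$ distinct variables. Its *value* is the largest fraction of constraints satisfied by one assignment. We use the following form of Theorem 1.4 of Minzer and Zheng [17].

**Fact.** *For all $d\ge2$ and $\gamma,\eta>0$, and for arbitrarily large $R$, it is NP-hard to distinguish $d$-CSPs of value at least $1-\eta$ (YES) from those of value at most $R^{-(d-1-\gamma)}$ (NO).*

Fix $0<\gamma<1/3$ and an integer $\ell\ge1$. Put

$$d=\lceil2+1/\gamma\rceil,\quad \eta=\frac1{100\ell},\quad h=\ell+\lceil12/\gamma\rceil,\quad \kappa=2+\frac{(\ell-1)\gamma}3.$$

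Let $R$ be a large constant, $D=\lceil R^{\gamma/3}\rceil$ and $L=\lceil\log^2R\rceil$. Asymptotic notation refers to $R\to\infty$ with $a,\gamma,\ell$ fixed, uniformly in the CSP. *Negligible* means $R^{-\omega(1)}$.

In a NO instance, a random assignment shows that constraints have at most $R^{1+\gamma}$ satisfying tuples on average. If the average is larger, we answer YES at once. Otherwise we replace each constraint with more than $R^{1+2\gamma}$ satisfying tuples by an unsatisfiable one. This lowers the value by at most $R^{-\gamma}$.

### 5.1 Two Gadgets

Both products use the same edges, and a campaign may give the add-on to all its base seeds. Our first gadget separates the products.

A *filter* has an external input node and $L$ layers of $M=\lceil8L^3/a^2\rceil$ nodes. Each node of layer 1 has weight $a/4$ from the input. Each later node has weight $1/M$ from every node of the previous layer. The output is one node of layer $L$.

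**Lemma 5.** *Suppose a filter contains no seed. Its output owns the base product with probability $a/4$ if the input does, and never otherwise. Whatever the input owns, the output owns the add-on with negligible probability.*

*Proof.* If the input lacks the base product, no node of the filter buys anything. Otherwise let $y_i$ and $z_i$ be the fractions of layer $i$ that own the base product and the add-on, and put $y_0=a/4$. Given the earlier layers, the nodes of layer $i$ buy the base product independently with probability $y_{i-1}$. This proves the first claim.

By Hoeffding's inequality, $y_i>y_{i-1}+a/(4L)$ has probability at most $e^{-L}$. So all $y_i\le a/2$, except with probability $Le^{-L}$. Given layer $i$, the mean of $z_{i+1}$ is at most $y_iz_i/a$, which is at most $z_i/2$ when $y_i\le a/2$. Hence $\mathbb E z_L\le2^{1-L}+Le^{-L}$. By symmetry, this bounds the probability for the output. ∎

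A *gate* has an external input $v_0$, an external *control*, and nodes $v_1,\dots,v_L$. Node $v_i$ has weight $a$ from $v_{i-1}$ and weight $1-a$ from the control. The output is $v_L$. Induction along the path gives three properties.

- **(G1)** If the input owns both products and the control owns the base product, the output owns both.
- **(G2)** If the control owns the base product, so does the output, except with probability at most $a^L$.
- **(G3)** If the control lacks the base product and the gate has no seed, the output owns the base product with probability at most $a^L$.

### 5.2 The Network

A *slot* of a variable is one of its occurrences in a constraint. Let $k$ be the total number of slots. A *label* is a pair consisting of a slot and either an alphabet symbol or the extra symbol $\star$.

*Tests.* A random test chooses a uniform constraint and, independently for each of its variables, a uniform slot of that variable. Any given slot is chosen with probability $d/k$.

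The test has an external input and one *lane* for each satisfying tuple. A lane is a series of $d+1$ gates starting at the input. The first $d$ gates are controlled by private *copies* of the $d$ labels that the tuple assigns to the chosen slots. The last gates of all lanes are controlled by one copy $u_0$ of the $\star$ label of the first chosen slot. If there are $m$ lanes, add nodes $u_1,\dots,u_m$, where $u_i$ has weight $a$ from $u_{i-1}$ and weight $1-a$ from the end of lane $i$. The output of the test is $u_m$.

*Levels.* There are $\ell$ levels of independent random tests. Level 1 has $kR$ tests, whose common input is a root node. Each test before level $\ell$ has $D$ children on the next level, whose input is its output. Each test on level $\ell$ has an *audience* of $R$ nodes, each with weight 1 from its output.

*Copies.* Each label has a source node. It is the root of a tree of depth $h$ with at most $D$ children per vertex, in which every edge is a filter. The leaves all have depth $h$ and are the copies of that label. If more than $D^h$ copies are requested, the excess copies are *unserved*: they have no incoming edges and belong to their test.

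There is one product pair, with unit costs, base benefit 0 and add-on benefit 1. The budget is $B=2k+2$. The network is acyclic and has polynomial size. There are at most $2kRD^{\ell-1}$ tests, each accounting for $R^{1+2\gamma+o(1)}$ nodes at most, filters included. Thus, for large $R$,

$$kR^\kappa\le n\le kR^{\kappa+3\gamma},\qquad R^\kappa/2\le\lambda\le R^{\kappa+3\gamma}. \tag{5}$$

### 5.3 Analysis of the Reduction

**Lemma 6.** *For a YES instance, $\mathrm{OPT}\ge kR^{\kappa-\gamma}$ with probability at least $24/25$ over the construction.*

*Proof.* Fix an optimal assignment. Give both products to the root. For every slot, give the base product to the sources of its $\star$ label and of its assigned label. This costs $B$.

Call a test *good* if its constraint is satisfied and each of its slots is used by at most $R^2D^\ell$ tests. Each label of such a slot has at most $R^4D^\ell\le D^h$ requests, so all copies of a good test are served. The expected number of other tests using a given slot is at most $dRD^\ell$. So a test fails to be good with probability at most $\eta+R^{-\gamma}+d^2/R\le1/(50\ell)$. By Markov's inequality, with probability at least $24/25$, at least half the tests on level $\ell$ end a chain of $\ell$ good tests.

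Fix such a chain. In each of its tests, consider $u_0$ and the $d$ copies on the lane of the assigned tuple. By Lemma 5, all these copies own the base product with probability at least $(a/4)^{h\ell(d+1)}$. Condition on this event.

Suppose the input of a test on the chain owns both products. By (G1), so does the end of the assigned lane. By (G2), with probability at least $1/2$ all lane ends own the base product, and then so do all the $u_i$. The node $u_i$ attached to the assigned lane then buys the add-on with probability at least $1-a$. It passes the add-on to the output with certainty.

Each of these audiences therefore buys the add-on with probability $\Omega(1)$. The revenue is $\Omega(kR^2D^{\ell-1})=\Omega(kR^\kappa)$. ∎

**Lemma 7.** *For a NO instance, with probability $1-o(1)$ over the construction, every campaign of cost at most $kR^{1-2\gamma}$ has revenue at most $kR^{2+3\gamma}$.*

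*Proof.* Call a set $\Lambda$ of labels *small* if $|\Lambda|\le kR^{1-2\gamma}$. A test is *$\Lambda$-open* if one of its lanes has its first $d$ labels in $\Lambda$.

*Step 1: for a small $\Lambda$, a random test is open with probability at most $p=(d+1)R^{-\gamma}$.*

Call a slot heavy if it has more than $R^{1-\gamma}$ labels in $\Lambda$. There are at most $kR^{-\gamma}$ heavy slots, so a test uses one with probability at most $dR^{-\gamma}$.

Let $p'$ be the probability that a test is open and uses no heavy slot. Assign each variable independently: choose one of its slots uniformly, then choose uniformly an alphabet symbol that $\Lambda$ lists there, or any symbol if none is listed. The expected fraction of satisfied constraints is at least $p'R^{-(1-\gamma)d}$. Hence $p'\le R^{1+\gamma-\gamma d}\le R^{-\gamma}$.

*Step 2: with probability $1-o(1)$, for every small $\Lambda$ and every set $U$ of $m\ge kR$ tests on one level, fewer than $(\ell+1)m$ children of $U$ are open.*

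For a given level and $m$, there are at most $2^{k(R+1)}\le4^m$ choices of $\Lambda$ and at most $(eD^\ell)^m$ choices of $U$. For large $R$ we have $eD^2p\le1$. So each choice fails with probability at most

$$\binom{Dm}{(\ell+1)m}p^{(\ell+1)m}\le(eDp)^{(\ell+1)m}\le D^{-(\ell+1)m}.$$

The union bound gives $\ell\sum_{m\ge1}(4e/D)^m=o(1)$.

*Step 3: bounding the revenue.*

Assume the conclusion of Step 2 and fix a campaign of cost at most $kR^{1-2\gamma}$. Let $\Lambda$ consist of the labels whose tree, source included, contains a seed. This set is small.

A filter is *dirty* if it contains a seed. A test is *dirty* if it contains a seed or one of its copies is the output of a dirty filter. Each seed makes at most one filter and one test dirty. A test is *exposed* if it is dirty, or is on level 1, or is open and has an exposed parent.

Apply Step 2 to the exposed tests of each level, padded to size $kR$ if necessary. By induction, level $i$ has at most $(\ell+2)^{i-1}kR$ exposed tests. There are thus $O(kR)$ in total.

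We claim that the output of an unexposed test owns the add-on with negligible probability. Such a test is not dirty. By Lemma 5, except with negligible probability none of its copies owns the add-on, and then the add-on can enter only through its input. There are two cases.

- If the test is open, its parent is unexposed. The claim follows by induction on the level.
- If it is not open, each lane has a control that never owns the base product. By (G3), except with negligible probability, the add-on passes none of these gates and so cannot reach the output.

It follows that a node owns the add-on with negligible probability unless it is one of the following:

- a seed;
- a node of a dirty filter, or of a filter whose input is a seeded source or the output of a dirty filter;
- a node of an exposed test, of one of its children, or of its audience.

There are $O(kRD)$ such filters and tests. So there are at most $kR^{2+7\gamma/3+o(1)}$ such nodes. By (5), all other nodes contribute $o(k)$ to the revenue. ∎

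**Theorem 2.** *Fix a rational $0<a<1$ and constants $0<\beta<1/2$, $\varepsilon>0$ and $\lambda_0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, with probability at least $2/3$ on every instance with $\lambda\ge\lambda_0$, a campaign of cost at most $\lambda^\beta B$ and revenue at least $\lambda^{2\beta-1+\varepsilon}\,\mathrm{OPT}$. This holds even for acyclic networks with one product pair, unit costs, base benefit 0 and add-on benefit 1.*

*Proof.* We may assume $\varepsilon\le1$. Choose $\gamma\le\varepsilon/9$ with $\beta(2+3\gamma)\le1-3\gamma$. Let $\ell$ be the largest integer for which $\beta(\kappa+3\gamma)\le1-3\gamma$. By maximality, $\beta\kappa\ge1-5\gamma$. Take $R$ large, so that in particular $\lambda\ge\lambda_0$.

By (5), the allowed cost satisfies $\lambda^\beta B\le R^{1-3\gamma}(2k+2)\le kR^{1-2\gamma}$. For a NO instance, Lemma 7 therefore bounds the revenue of every allowed campaign by $kR^{2+3\gamma}$, with probability $1-o(1)$.

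For a YES instance, Lemma 6 and (5) show that with probability at least $\frac{24}{25}\cdot\frac23$ the algorithm earns at least

$$\frac{(R^\kappa/2)^{2\beta+\varepsilon}}{R^{\kappa+3\gamma}}\,kR^{\kappa-\gamma}\ \ge\ \frac k4R^{2+2\varepsilon-14\gamma}\ \ge\ 3kR^{2+3\gamma}.$$

Checking the cost and estimating the revenue by simulation distinguishes the two cases with bounded error. By the Fact, $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

*Note:* The base benefit need not be exactly zero. Any value up to $1/\lambda$ adds at most $k+1$ to the revenue and preserves the gap.

## 6 Conclusions and Future Work

In the LT-CP model, a budget of order $\sqrt{BN}$ lets an efficient algorithm nearly match the best campaign of budget $B$. Below that level, the guaranteed revenue grows quadratically with the budget. Both exponents are optimal as functions of $N/B$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

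Three questions remain. First, our hard instances have budgets linear in $n$, so better trade-offs may exist for much smaller budgets. Second, Lemma 3 relies on the trails of the linear threshold model, and we do not know whether it extends to base products that spread by independent cascades. Third, the trade-off is open for longer chains of products, in which each product requires the previous one.
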